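# crBH REVISITED: A SHORT PROOF OF ASYMPTOTIC FDR AND POWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The crBH procedure of Liao et al. (2026) selects items likely to lie in the top-$k$ of a test pool. Its main theorem describes the limiting selection count, power, and false discovery rate (FDR). The original proof controls the calibration weights through hypergeometric and beta-binomial variances, then approximates all score prefixes uniformly. We prove the same theorem, under the same assumptions, without either step. A projected rank is an ordinary rank in an iid pool, so one conditional expectation identifies the limit of the weights. Monotonicity then locates the adaptive cutoff from limits at fixed prefixes. Beyond the weak law of large numbers, the only estimate needed is a binomial variance. As a supplement, we show that the FDR limit holds without the theorem's boundary-agreement condition.

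## 1 INTRODUCTION

Many screening tasks call for the best $k$ of $m$ candidates before any of their outcomes is known. Liao et al. (2026) introduced crBH for this purpose. It converts the ranks of $n$ calibration items into fractional null weights, compares calibration and test scores, and applies a Benjamini–Hochberg (BH) step-up rule. Their Theorem 5 characterizes the procedure as both pools grow, at arbitrary relative rates.

Two features complicate the analysis. The weights are dependent combinatorial probabilities, defined differently for $n\le m$ and $n>m$. The cutoff is also chosen from the data. The original proof meets the first difficulty with exact distributional calculations and the second with uniform convergence. Does the theorem need either tool?

In this work, we show that it needs neither. Our contributions are:

- We obtain the limit of the weights from one conditional expectation, for both size regimes at once.
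- We bracket the cutoff using only pointwise convergence in probability. Together, these steps give the full theorem (Appendix A).
- We show that the FDR tends to the nominal level whenever the lower bracket is positive, even if the two brackets differ.

## 2 Related Work

**Conformal selection and ranking.** Jin & Candès (2023) analyze conformal selection for specified outcome thresholds, including its asymptotic power. Fermanian et al. (2025) construct prediction sets for ranks and simulate pooled ranks with iid uniforms, a standard representation that we also use. The procedure and theorem studied here are due to Liao et al. (2026), whose proof is the only earlier one we know. The nested-set count in our Lemma 3 also occurs in their proof, where it handles internal outcome ranks. We observe that it handles the projected ranks and the score comparisons as well.

**Step-up asymptotics and rank statistics.** Limits for the rule of Benjamini & Hochberg (1995) were developed by Genovese & Wasserman (2002) and Storey et al. (2004). Ferreira & Zwinderman (2006, Theorem 3.1) bracket the rejection proportion under uniform convergence, and their Corollary 3.2 uses a monotone sandwich like the one in our power step. Replacing functions of ranks by functions of the underlying uniforms, with the help of conditional expectations, is an idea from Hájek's theory of rank statistics (Hájek & Šidák, 1967). Our proof invokes none of these results.

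## 3 Problem Setup

There are $n$ calibration items and $m$ test items, marked by superscripts $c$ and $t$. Each has features $X$, an outcome $Y$, and a score $S=S(X)$. We condition on independent training information, so the scoring function is fixed. Every outcome and score receives its own independent $\mathrm{Unif}(0,1)$ tie label, $V^Y$ or $V^S$, and comparisons are lexicographic. Let $R_i^c$ and $R_j^t$ be the ranks by decreasing outcome within the respective pools.

**Assumption 1** (iid regime). The items are iid from a fixed population. Limits are taken along any sequence with $n,m\to\infty$ and $k/m\to\tau\in(0,1)$. The level satisfies $0<\alpha<1-\tau$.

Nothing is assumed about $n/m$. By discarding finitely many terms, we may take $1\le k<m$.

**Uniform coordinates.** If $\xi$ has distribution function $F$ and $V$ is an independent uniform, then $F(\xi^-)+V\{F(\xi)-F(\xi^-)\}$ is uniform (Rüschendorf, 2009). Thus
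$$
W=1-F_Y(Y^-)-V^Y\{F_Y(Y)-F_Y(Y^-)\},\qquad
U=1-F_S(S^-)-V^S\{F_S(S)-F_S(S^-)\}
$$
are uniform, though possibly dependent. They are nonincreasing in the labelled outcome and score, and almost surely have no ties across items. They therefore reverse the two orders exactly. For these coordinates, rank one always means the smallest value.

**The crBH procedure.** The projected rank $\widetilde R_i$ is defined by an independent random arrangement:

- If $n\le m$, put the calibration items, in rank order, into a uniformly random $n$-subset of $m$ positions. Then $\widetilde R_i$ is the position of item $i$.
- If $n>m$, interleave the ordered calibration items uniformly with $m-1$ competitors. Then $\widetilde R_i$ is one plus the number of competitors ahead of item $i$.

With $U^t_{(1)}<\dots<U^t_{(m)}$, the weights and ordered statistics are
$$
q_i^\star=\mathbb P(\widetilde R_i>k\mid R_i^c),\qquad
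p_{(r)}=\frac{1+\sum_i q_i^\star\mathbf 1\{U_i^c<U^t_{(r)}\}}{1+\sum_i q_i^\star},\qquad p_{(0)}=0. \tag{1}
$$
The procedure selects the $R$ highest-scoring test items, where
$$
R=\max\{0\le r\le m:\ p_{(r)}\le\alpha' r/m\},\qquad
\alpha'=\min\{1,\alpha m/(m-k)\}. \tag{2}
$$

Let $T(r)$ count the items with $R_j^t\le k$ among the $r$ highest-scoring test items. The realized power is $P_m=T(R)/k$, and the false discovery proportion is $\mathrm{FDP}=(R-T(R))/\max(R,1)$. Their expectations are Power and FDR.

## 4 METHOD

### 4.1 The two simplifications

The two projections give different joint laws for $(\widetilde R_i,R_i^c)$. However, both can be realized so that $\widetilde R_i$ is the rank of $W_i^c$ among $m$ iid uniforms. The event $\{\widetilde R_i>k\}$ then nearly equals $\{W_i^c>\tau\}$, which is nearly determined by $R_i^c$. Conditioning on $R_i^c$ thus has almost no effect, and we never need to evaluate $q_i^\star$.

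For the cutoff, we consider the smallest asymptotic upper bound $b$ on $R/m$. Along a subsequence, the cutoff visits any given neighborhood of $b$ with probability bounded away from zero. Monotonicity transfers the step-up inequality to a fixed point just below $b$, where a pointwise limit is enough.

### 4.2 Asymptotic characterization of crBH

For $z\in[0,1]$, put
$$
N_\tau(z)=\mathbb P(U\le z,\ W\ge\tau),\qquad
A_\tau(z)=z-N_\tau(z)=\mathbb P(U\le z,\ W<\tau).
$$
Since $U$ is uniform, both functions are nondecreasing and 1-Lipschitz. Define
$$
z_<=\sup\big(\{z\in[0,1]:N_\tau(z)<\alpha z\}\cup\{0\}\big),\qquad
z_\le=\sup\{z\in[0,1]:N_\tau(z)\le\alpha z\}.
$$

**Theorem 1** (Liao et al., 2026, Theorem 5). *Let Assumption 1 hold. For each $\eta>0$,*
$$
\mathbb P(R/m<z_<-\eta)\to0,\qquad \mathbb P(R/m>z_\le+\eta)\to0, \tag{3}
$$
$$
\mathbb P\big(P_m<A_\tau(z_<)/\tau-\eta\big)\to0,\qquad
\mathbb P\big(P_m>A_\tau(z_\le)/\tau+\eta\big)\to0. \tag{4}
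$$
*The expected power satisfies*
$$
\frac{A_\tau(z_<)}{\tau}\le\liminf\mathrm{Power}\le\limsup\mathrm{Power}\le\frac{A_\tau(z_\le)}{\tau}. \tag{5}
$$
*When $z_<=z_\le=z^*>0$,*
$$
\frac Rm\xrightarrow{P}z^*,\qquad
P_m\xrightarrow{P}\frac{A_\tau(z^*)}{\tau},\qquad
\mathrm{Power}\to\frac{A_\tau(z^*)}{\tau},\qquad
\mathrm{FDR}\to\alpha. \tag{6}
$$

Appendix A contains the entire proof.

### 4.3 An optional strengthening

The FDR limit in (6) does not require the count to converge.

**Corollary 2** (FDR without boundary agreement). *Under Assumption 1, if $z_<>0$, then $\mathrm{FDP}\xrightarrow{P}\alpha$ and $\mathrm{FDR}\to\alpha$.*

Appendix C proves this and gives an example with $0<z_<<z_\le$. The hypothesis parallels the strict-feasibility condition under which Storey et al. (2004) obtain asymptotic FDR control for ordinary p-values.

## 5 Comparison with the Original Proof

Table 1 lists the parts of the original argument that are no longer needed. Both proofs use the same uniform coordinates and finish by bounded convergence.

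Table 1: **Ingredients of the two proofs.** Numbers in the middle column refer to Liao et al. (2026).

| Task | Original proof (Appendices F and G) | Present proof |
|---|---|---|
| Limit of the weights | Identify hypergeometric and beta-binomial counts, prove an absolute-error identity, bound both variances (Lemma 10), and pass to population labels | Condition Lemma 3 on $R_i^c$ |
| Normalization | Exact mass identity, from the means of both counts (Theorem 2) | Weak law |
| Score prefixes | Four uniform laws of large numbers and a uniform order-statistic approximation | Lemma 3 and the weak law at one prefix |
| Upper count bracket | Uniform approximation and a positive minimum on a compact interval | Monotonicity near one deterministic point |

## 6 Limitations

Like the original theorem, our result does not cover fixed $k$ and gives no FDR limit when $z_<=0$. We do not revisit the finite-sample guarantee for Certified-crBH, an optional variant with a separate proof.

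## 7 Conclusion

Every comparison made by crBH, including its auxiliary projection, is a rank event in an iid pool. One bound for such events, followed by the weak law and monotonicity, yields its full asymptotic characterization.

## REFERENCES

Yoav Benjamini and Yosef Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57(1):289–300, 1995.

Jean-Baptiste Fermanian, Pierre Humbert, and Gilles Blanchard. Transductive conformal inference for full ranking. In *Advances in Neural Information Processing Systems*, volume 38, 2025.

J. A. Ferreira and A. H. Zwinderman. On the Benjamini–Hochberg method. *The Annals of Statistics*, 34(4):1827–1849, 2006.

Christopher Genovese and Larry Wasserman. Operating characteristics and extensions of the false discovery rate procedure. *Journal of the Royal Statistical Society, Series B*, 64(3):499–517, 2002.

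Jaroslav Hájek and Zbyněk Šidák. *Theory of Rank Tests*. Academic Press, 1967.

Ying Jin and Emmanuel J. Candès. Selection by prediction with conformal p-values. *Journal of Machine Learning Research*, 24(244):1–41, 2023.

Wenbo Liao, Huipeng Huang, Qingqiao Hu, Hao Zeng, Wenguang Sun, Chen Jia, Guocheng Liao, and Hongxin Wei. crBH: Conformal top-$k$ selection with false discovery rate control. *arXiv preprint arXiv:2612.43268*, 2026. Appendix and lemma numbers follow the conference-submission version.

Ludger Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139(11):3921–3927, 2009.

John D. Storey, Jonathan E. Taylor, and David Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *Journal of the Royal Statistical Society, Series B*, 66(1):187–205, 2004.

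## A Asymptotic FDR and power proof

For $[0,1]$-valued random variables indexed by items, write $a_i\approx b_i$ if $\max_i\mathbb E|a_i-b_i|\to0$. This relation is transitive. It is preserved by complements, by conditional expectations (Jensen's inequality), and by products, since $|aa'-bb'|\le|a-b|+|a'-b'|$. It also implies that the averages of $a_i$ and $b_i$ differ by $o_P(1)$.

**Lemma 3** (Rank replacement). *Let $\rho_\ell$ be the rank of $\xi_\ell$ among iid uniforms $\xi_1,\dots,\xi_L$. If $L\to\infty$ and $t/L\to c$, with $t\in\{0,\dots,L\}$, then $\mathbf 1\{\rho_\ell\le t\}\approx\mathbf 1\{\xi_\ell\le c\}$.*

*Proof.* Let $K=\#\{\ell:\xi_\ell\le c\}\sim\mathrm{Binomial}(L,c)$. Since $\xi_\ell\le c$ exactly when $\rho_\ell\le K$, the indicators disagree for $|t-K|$ indices. By symmetry, each index has disagreement probability $\mathbb E|t-K|/L\le|t/L-c|+1/(2\sqrt L)$. □

*Proof of Theorem 1.*

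**Weights.** Sort $W_1^c,\dots,W_n^c$ together with fresh iid uniforms, using $m-n$ of them if $n\le m$ and $m-1$ otherwise. All orders are equally likely, so the calibration values occupy a uniform subset of the positions, independent of their internal order. This is the arrangement that defines $\widetilde R_i$.

In this realization, $\widetilde R_i$ is the rank of $W_i^c$ among exactly $m$ iid uniforms. The pool is the whole enlarged sample if $n\le m$, and $W_i^c$ with the fresh values otherwise. Lemma 3, with $L=m$ and with $L=n$, gives
$$
\mathbf 1\{\widetilde R_i>k\}\approx\mathbf 1\{W_i^c>\tau\}\approx\mathbf 1\{R_i^c>\lfloor n\tau\rfloor\}.
$$
Take conditional expectations of the two outer terms given $R_i^c$. The first becomes $q_i^\star$ and the last is unchanged. Therefore
$$
q_i^\star\approx\mathbf 1\{W_i^c>\tau\}. \tag{7}
$$

**A fixed prefix.** Define nondecreasing functions on $[0,1]$ by
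$$
\widehat N(z)=\frac{\alpha}{\alpha'}\,p_{(\lceil zm\rceil)},\qquad
\widehat A(z)=\frac{T(\lceil zm\rceil)}{m}.
$$
We claim that, for each fixed $z$,
$$
\widehat N(z)\xrightarrow{P}N_\tau(z),\qquad \widehat A(z)\xrightarrow{P}A_\tau(z). \tag{8}
$$
All four quantities vanish at $z=0$, so take $z>0$ and $r=\lceil zm\rceil$. The event $U_i^c<U^t_{(r)}$ says that $U_i^c$ has rank at most $r$ among the $m+1$ iid uniforms $U_i^c,U_1^t,\dots,U_m^t$. Likewise, $U_j^t\le U^t_{(r)}$ says that $U_j^t$ has rank at most $r$ in the test pool. By Lemma 3 and (7),
$$
q_i^\star\,\mathbf 1\{U_i^c<U^t_{(r)}\}\approx\mathbf 1\{W_i^c>\tau,\ U_i^c\le z\},
$$
$$
\mathbf 1\{R_j^t\le k\}\,\mathbf 1\{U_j^t\le U^t_{(r)}\}\approx\mathbf 1\{W_j^t\le\tau,\ U_j^t\le z\}.
$$
The right sides are iid across items, so the weak law applies to their averages. The second line gives the limit of $\widehat A(z)$. The first line and (7) show that the numerator and denominator of $p_{(r)}$, divided by $n$, converge in probability to $N_\tau(z)$ and $1-\tau$. As $\alpha/\alpha'\to1-\tau$, (8) follows.

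**Count brackets.** Put $Z=R/m$. Rounding $z$ up to a multiple of $1/m$ leaves $\widehat N(z)$ unchanged, so (2) reads
$$
Z=\max\{z\in[0,1]:\widehat N(z)\le\alpha z\}. \tag{9}
$$
If $N_\tau(z)<\alpha z$, then (8) and (9) give $\mathbb P(Z\ge z)\to1$. When $z_<>0$, such points $z$ come arbitrarily close to $z_<$, which proves the lower bracket in (3). When $z_<=0$, that bracket is trivial.

For the upper bracket, set
$$
b=\inf\{y\ge0:\mathbb P(Z>y)\to0\}\in[0,1].
$$
It suffices to show $b\le z_\le$, so assume $b>0$ and fix $0<x<b<y$. Then $\mathbb P(Z>y)\to0$ but $\mathbb P(Z>x)\not\to0$. Hence $\mathbb P(x<Z\le y)\not\to0$. On this event,
$$
\widehat N(x)\le\widehat N(Z)\le\alpha Z\le\alpha y.
$$
By (8) at the fixed point $x$, this forces $N_\tau(x)\le\alpha y$. Letting $x\uparrow b$ and $y\downarrow b$ gives $N_\tau(b)\le\alpha b$. Thus $b\le z_\le$, and (3) holds.

**Power brackets.** Take $0<\varepsilon<\tau\eta/2$, $x=\max(z_<-\varepsilon,0)$ and $y=\min(z_\le+\varepsilon,1)$. By (3), (8) and the Lipschitz property, with probability tending to one,
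$$
A_\tau(z_<)-2\varepsilon\le\widehat A(x)\le\widehat A(Z)\le\widehat A(y)\le A_\tau(z_\le)+2\varepsilon.
$$
Since $P_m=(m/k)\widehat A(Z)$ and $m/k\to1/\tau$, this proves (4). The bound $0\le P_m\le1$ then gives (5).

**Coinciding boundaries.** If $z_<=z_\le=z^*>0$, the brackets give the first three limits in (6) and $\widehat A(Z)\xrightarrow{P}A_\tau(z^*)$. The continuous function $N_\tau(z)-\alpha z$ equals $1-\tau-\alpha>0$ at $z=1$. It therefore vanishes at $z^*$, the last point where it is nonpositive. On the event $Z>0$, whose probability tends to one,
$$
\mathrm{FDP}=1-\frac{\widehat A(Z)}{Z}\xrightarrow{P}1-\frac{A_\tau(z^*)}{z^*}=\frac{N_\tau(z^*)}{z^*}=\alpha.
$$
Since $0\le\mathrm{FDP}\le1$, we conclude that $\mathrm{FDR}\to\alpha$. □

## B Agreement with the closed-form weights

Liao et al. (2026) define the weights as in (1) and evaluate them by finite sums. Appendix A uses only the definition. We repeat their count to confirm that it covers the implemented algorithm. Let $r=R_i^c$, and read out-of-range binomial coefficients as zero.

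For $n\le m$, the event $\widetilde R_i>k$ means that fewer than $r$ of the first $k$ positions hold calibration items. For $n>m$, it means that item $i$ lies beyond position $r+k-1$, or equivalently that fewer than $r$ of the first $r+k-1$ positions hold calibration items. The respective probabilities are
$$
\sum_{x<r}\frac{\binom kx\binom{m-k}{n-x}}{\binom mn}
\qquad\text{and}\qquad
\sum_{x<r}\frac{\binom nx\binom{m-1}{r+k-1-x}}{\binom{n+m-1}{r+k-1}},
$$
which are the sums used in their Algorithm 1.

## C FDR without boundary agreement

*Proof of Corollary 2.* This supplement uses the usual finite-grid argument for monotone functions. Fix an integer $J\ge2/z_<$ and put $\varepsilon=1/J$. With probability tending to one, $Z\ge z_<-\varepsilon$ and both errors in (8) are at most $\varepsilon$ at each of $0,1/J,\dots,1$. On this event, monotonicity and the Lipschitz property give
$$
|\widehat N(Z)-N_\tau(Z)|\le2\varepsilon,\qquad
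|\widehat A(Z)-A_\tau(Z)|\le2\varepsilon.
$$

Let $g(z)=N_\tau(z)-\alpha z$. By (9), $g(Z)\le2\varepsilon$. The function $g$ is 1-Lipschitz, because its difference quotients lie in $[-\alpha,1-\alpha]$. It is nonnegative on $[z_<,1]$, by continuity and the definition of $z_<<1$. Hence $g(Z)\ge-\varepsilon$. Since $Z\ge z_</2$,
$$
|\mathrm{FDP}-\alpha|
=\frac{|g(Z)+A_\tau(Z)-\widehat A(Z)|}{Z}
\le\frac{8\varepsilon}{z_<}.
$$
As $J$ is arbitrary, $\mathrm{FDP}\xrightarrow{P}\alpha$, and boundedness gives $\mathrm{FDR}\to\alpha$. □

**An example.** Take $\tau=1/2$, $\alpha=1/4$, $X$ uniform, and $S=-X$, so that $U=X$. Let $Y\in\{0,1\}$, with $\mathbb P(Y=0\mid X)$ equal to $0$, $1$, $1/4$, $1$ on the successive intervals cut at $3/8$, $1/2$, $2/3$. Then $\mathbb P(Y=0)=1/2$, so $N_\tau(z)=\mathbb P(X\le z,Y=0)$. The function $g$ is negative on $(0,1/2)$, zero on $[1/2,2/3]$, and positive on $(2/3,1]$. Thus $z_<=1/2$ and $z_\le=2/3$, so Corollary 2 applies although (6) does not.
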